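# A Squared-Regret Approach to Linear Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\tilde O(d\sqrt{MKT})$ regret bound of Guo, Yang, and Shi (2026) for their algorithm `LinMatch`, with the same hypotheses and constants. The proof rests on one inequality: the squared regret of a round is bounded by the growth of the robots' log-determinants in that round, weighted by their squared confidence radii. This inequality telescopes, and working with squares reduces the main technical lemma of the original analysis to one first derivative. The proof also avoids a clipping step that can fail when the regularizer is small, so it covers the whole range of regularizers in the theorem.

## 1 Introduction

Teams of humans and robots must often decide who works with whom before they know what each robot does well. Guo et al. (2026) model this as a linear matching bandit. In each of $T$ rounds, $M$ humans with known features in $\mathbb R^d$ are paired with distinct robots, drawn from a pool of $K$ robots with unknown features. Their algorithm, `LinMatch`, plays a matching of maximum optimistic value. Their main theorem bounds its regret by an explicit expression of order $d\sqrt{MKT}$, up to logarithms.

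Two obstacles separate this theorem from the usual analysis of linear bandits. First, the robots are used unequally often, while the bound involves only their average usage. The original proof takes a square root for each robot and then adds. It therefore needs the concavity of a product of three radicals, which it obtains by estimating an eight-term second derivative. Second, one very uncertain pair can push other humans onto bad robots. The usual clipping of confidence widths therefore cannot be applied to each pair separately.

For the first obstacle, we add squared regrets and take a single square root at the end. For the second, we use the fact that inserting a prescribed pair into a matching changes the partners of at most two humans.

**Major Contributions.** The algorithm and the statement of the bound are due to Guo et al. (2026). Our contribution is the proof.

- **A Shorter Analysis:** We derive the bound from the one-round inequality (5). The only concavity computation needed is that $(a+2u)e^{-u/d}$ decreases in $u\ge0$ when $a\ge 2d$. No result from the bandit literature is assumed.
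- **The Full Range of Regularizers:** An intermediate inequality in the original proof can fail when $\lambda<L^2$, a case the theorem allows (Appendix A). Our proof covers this case with no loss in the constant.

## 2 Related Work

The only earlier analysis of `LinMatch` that we know is that of Guo et al. (2026). Table 1 compares it with ours. Their minimax lower bound is a separate result, which we do not revisit.

*Table 1: The steps of the two analyses.*

| Step | Guo et al. (2026) | This paper |
|---|---|---|
| Confidence sets | Self-normalized bound, cited | Same bound, proof included |
| One round | Widths clipped at 1, which is valid if $\lambda\ge L^2$ | Inequality (5), valid in the whole range |
| Sum over rounds | Cauchy–Schwarz and the elliptical potential lemma, for each robot | Inequality (5) telescopes |
| Sum over robots | Second derivatives of two radical expressions | One first derivative |

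**Linear Bandits.** Bounding the sum of squared regrets by a log-determinant is a classical idea (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Our telescoping step is the one behind the elliptical potential lemma, carried out with the radii as weights. The confidence sets and their proof are those of Abbasi-Yadkori et al. (2011), who use the method of mixtures (de la Peña et al., 2009). We reproduce that argument for completeness.

**Combinatorial Semi-Bandits.** Qin et al. (2014) and Wen et al. (2015) study optimistic algorithms that choose many arms sharing one linear parameter. The closest earlier technique is that of Takemura et al. (2021). For partition matroids, they set aside the chosen arms of large width and compare the remaining arms with part of an optimal solution. Our swap argument adapts that idea to matchings. Their bounds do not imply Theorem 1: stacking the $K$ parameters gives a different algorithm and a leading term $\tilde O(dK\sqrt{MT})$.

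## 3 Problem Setting

There are $K$ robots with unknown features $\theta_1^*,\dots,\theta_K^*\in\mathbb R^d$. In round $t$, the learner sees the features $X_{1,t},\dots,X_{M,t}\in\mathbb R^d$ of $M\le K$ humans. It chooses a matching, that is, an injection $A_t:[M]\to[K]$, and observes

$$Y_{m,t}=X_{m,t}^\top\theta^*_{A_t(m)}+\epsilon_{m,t},\qquad m\in[M].$$

Let $\mathcal F_t$ be generated by the earlier rounds together with the features and matching of round $t$. The noise is conditionally $\sigma$-sub-Gaussian for some $\sigma>0$: $\mathbb E[e^{z\epsilon_{m,t}}\mid\mathcal F_t]\le e^{z^2\sigma^2/2}$ for all real $z$.

Let $A_t^*$ maximize $\sum_m X_{m,t}^\top\theta^*_{A(m)}$ over all matchings $A$. The regret is

$$R_t=\sum_{s=1}^t r_s,\qquad r_s=\sum_{m=1}^M X_{m,s}^\top\big(\theta^*_{A_s^*(m)}-\theta^*_{A_s(m)}\big).$$

This random variable is the quantity that Guo et al. (2026) bound with high probability.

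**Assumption 1.** There are $S,L>0$ such that $\|\theta_k^*\|\le S$ and $\|X_{m,t}\|\le L$ for all $k,m,t$.

We write

$$\Delta=\max_{m\in[M],\;k,k'\in[K],\;t\in[T]}X_{m,t}^\top(\theta_k^*-\theta_{k'}^*)$$

for the most that one human can lose by changing robots. Thus $0\le r_s\le M\Delta$. For positive definite $V$, we write $\|x\|_V=\sqrt{x^\top Vx}$.

## 4 LinMatch Algorithm

We recall the algorithm of Guo et al. (2026). Its parameters are $\lambda>0$ and $\delta\in(0,1)$. For real $n\ge0$, put

$$a=2\log\frac K\delta,\qquad c=\sqrt\lambda\,S,\qquad \ell(n)=d\log\Big(1+\frac{nL^2}{d\lambda}\Big),\qquad \rho(n)=\sigma\sqrt{a+\ell(n)}+c .$$

### 4.1 Constructing Confidence Sets

Let $\Psi_{k,t}$ be the set of pairs $(m,s)$ with $s<t$ and $A_s(m)=k$, and let $n_{k,t}=|\Psi_{k,t}|$. The ridge estimate for robot $k$ is defined by

$$V_{k,t}=\lambda I+\sum_{(m,s)\in\Psi_{k,t}}X_{m,s}X_{m,s}^\top,\qquad \hat\theta_{k,t}=V_{k,t}^{-1}\sum_{(m,s)\in\Psi_{k,t}}Y_{m,s}X_{m,s}.$$

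Its confidence set is $\hat\Theta_{k,t}=\{\theta:\|\theta-\hat\theta_{k,t}\|_{V_{k,t}}\le\rho(n_{k,t})\}$.

### 4.2 Optimistic Matching

The optimistic value of the pair $(m,k)$ is

$$U_t(m,k)=\max_{\theta\in\hat\Theta_{k,t}}X_{m,t}^\top\theta=X_{m,t}^\top\hat\theta_{k,t}+\rho(n_{k,t})\,\|X_{m,t}\|_{V_{k,t}^{-1}}. \tag{1}$$

`LinMatch` plays a matching $A_t$ that maximizes $\sum_m U_t(m,A(m))$, with ties broken arbitrarily.

## 5 Theoretical Results

### 5.1 Regret Upper Bound

The following is Theorem 1 of Guo et al. (2026).

**Theorem 1.** *Suppose that Assumption 1 holds, that $\delta\le Ke^{-d}$, and that $\sqrt\lambda\ge\Delta/(2S)$. With probability at least $1-\delta$, `LinMatch` satisfies $R_t\le B_t$ for all $t\in[T]$, where*

$$B_t=2\sqrt{2dtMK\log\Big(1+\frac{tML^2}{dK\lambda}\Big)}\left(\sigma\sqrt{2\log\frac K\delta+d\log\Big(1+\frac{tML^2}{dK\lambda}\Big)}+\sqrt\lambda\,S\right). \tag{2}$$

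The proof is in Appendix C.1. In our notation, the two conditions read $a\ge2d$ and $\Delta\le2c$, and

$$B_t^2=8tMK\,f(tM/K),\qquad\text{where } f(n)=\rho(n)^2\ell(n). \tag{3}$$

We measure what has been learned about robot $k$ by $\phi_{k,t}=\log\det(V_{k,t}/\lambda)$, which starts at $\phi_{k,1}=0$. The trace of $V_{k,t}/\lambda$ is at most $d+n_{k,t}L^2/\lambda$, so the AM–GM inequality for its eigenvalues gives

$$\phi_{k,t}\le\ell(n_{k,t}). \tag{4}$$

The main step is to show that, when the confidence sets contain the true features,

$$r_s^2\le 8M\sum_{k=1}^K\rho(n_{k,s})^2\,(\phi_{k,s+1}-\phi_{k,s}). \tag{5}$$

Summed over rounds, a robot used $n$ times contributes at most $8Mf(n)$ to the right side. The function $f$ is concave, so each count can be replaced by the average $tM/K$. This leads to (3).

### 5.2 Validity of the Confidence Sets

The only probabilistic ingredient is the following standard fact.

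**Theorem 2** (Abbasi-Yadkori et al., 2011)**.** *Under Assumption 1, with probability at least $1-\delta$, we have $\theta_k^*\in\hat\Theta_{k,t}$ for all $k$ and $t$.*

*Proof.* Fix $k$ and drop it from the notation. Let $Z_t=\sum_{(m,s)\in\Psi_t}\epsilon_{m,s}X_{m,s}$. The robot receives at most one observation per round. Hence, by sub-Gaussianity, for each $\xi\in\mathbb R^d$ the process

$$\exp\big(\xi^\top Z_t/\sigma-\tfrac12\xi^\top(V_t-\lambda I)\xi\big)$$

is a nonnegative $(\mathcal F_t)$-supermartingale starting at $1$. So is its average over $\xi\sim N(0,\lambda^{-1}I)$. Completing the square shows that this average equals

$$\exp\Big(\tfrac1{2\sigma^2}\|Z_t\|^2_{V_t^{-1}}-\tfrac12\phi_t\Big).$$

By Ville's maximal inequality, a nonnegative supermartingale starting at $1$ ever reaches $K/\delta$ with probability at most $\delta/K$. Outside that event, $\|Z_t\|_{V_t^{-1}}\le\sigma\sqrt{a+\phi_t}$ for all $t$. Since $\hat\theta_t-\theta^*=V_t^{-1}(Z_t-\lambda\theta^*)$ and $V_t\succeq\lambda I$, inequality (4) gives

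$$\|\hat\theta_t-\theta^*\|_{V_t}\le\|Z_t\|_{V_t^{-1}}+\sqrt\lambda\,S\le\rho(n_t).$$

A union bound over the $K$ robots finishes the proof. ∎

As a by-product of the proof of Theorem 1, the condition on $\lambda$ can be dropped at the price of an additive logarithmic term.

**Corollary 1.** *Suppose that Assumption 1 holds and $\delta\le Ke^{-d}$. For any $\lambda>0$, with probability at least $1-\delta$, `LinMatch` satisfies $R_t\le B_t+3\Delta K\,\ell(tM/K)$ for all $t\in[T]$.*

## 6 Conclusion

The regret bound for `LinMatch` follows, with its exact constants, from a one-round inequality, a telescoping sum, and Jensen's inequality. Each hypothesis has one role: the condition on $\lambda$ gives (5), and the condition on $\delta$ makes $f$ concave. The swap argument uses the fact that any human may work with any robot. It does not apply as it stands when some pairs are forbidden.

# Appendix

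## A An Example with Two Humans and Two Robots

This example is not used in the proof. It shows why the original clipping step has to be replaced.

In a given round $s$, write

$$\beta_m=\rho(n_{A_s(m),s}),\qquad w_m=\|X_{m,s}\|_{V_{A_s(m),s}^{-1}} \tag{6}$$

for the radius and the width of the pair containing human $m$. From $r_s\le2\sum_m\beta_mw_m$ and $r_s\le2\sum_m\beta_m$, the original proof infers $r_s\le2\sum_m\beta_m\min\{1,w_m\}$. This is harmless when $\lambda\ge L^2$, because then every $w_m\le1$. Otherwise it can fail.

Take $d=M=K=2$, $\lambda=S=1$, $L=10$, $\delta=0.1$, and $\sigma=0.01$, with noise identically zero. Let

$$\theta_1^*=-\theta_2^*=(1/10,\,-1/2),\qquad x=(10,0),\qquad y=(0,2).$$

Then $\Delta=2$, and the hypotheses of Theorem 1 hold. Let the humans in the first three rounds be $(y,y)$, $(x,y)$, and $(x,y)$.

In round 2, `LinMatch` pairs $x$ with robot 1 and $y$ with robot 2. So in round 3 we have $V_{1,3}=\mathrm{diag}(101,5)$ and $V_{2,3}=\mathrm{diag}(1,9)$, and both radii lie in $[1,1.04]$. The optimal matching has optimistic value below $5$, while the other has optimistic value above $10$. The algorithm plays the latter, so $r_3=4$, with widths $10$ and $2/\sqrt5$. However,

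$$2\sum_m\beta_m\min\{1,w_m\}\le2.08\,(1+2/\sqrt5)<4 .$$

## B Technical Lemmas

**Lemma 1.** *If $0\le\eta\le1$ and $0\le v\le2$, then $2\eta v-\eta^2\le2\log(1+v^2)$.*

*Proof.* For $v\le1$, the left side is at most $v^2\le 2v^2/(1+v^2)\le2\log(1+v^2)$. For $1\le v\le2$, it is at most $2v-1$. The difference $2\log(1+v^2)-(2v-1)$ is nonincreasing because $2v\le1+v^2$, and at $v=2$ it equals $2\log5-3>0$. ∎

**Lemma 2.** *If $a\ge2d$, then $f=\rho^2\ell$ is concave on $[0,\infty)$.*

*Proof.* The function $\ell$ is increasing and concave. The function $p=(a+\ell)\ell$ has derivative $(L^2/\lambda)(a+2\ell)e^{-\ell/d}$. This decreases as $\ell$ grows, because $2/(a+2\ell)\le1/d$. So $p$ is concave. The geometric mean of two nonnegative concave functions is concave, and hence so is $f=\sigma^2p+2\sigma c\sqrt{p\,\ell}+c^2\ell$. ∎

## C Missing Technical Proofs

### C.1 Proof of Theorem 1

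We work on the event of Theorem 2.

**Step 1: Swap.** Fix a round $s$ and drop it from the notation. Let $\mu(m,k)=X_m^\top\theta_k^*$, and let $\beta_m$ and $w_m$ be the radii and widths in (6). By (1) and Theorem 2,

$$\mu(m,k)\le U(m,k)\ \text{ for all }m,k,\qquad U(m,A(m))\le\mu(m,A(m))+2\beta_mw_m .$$

Let $J\subseteq[M]$ be any set of humans. Start from $A^*$ and treat the members $m$ of $J$ in turn. Give $m$ the robot $A(m)$, and if another human held that robot, give that human the previous robot of $m$. Each step yields a matching and affects at most two humans, so it costs at most $2\Delta$ in true value. No step undoes an earlier one, because $A$ is injective.

The final matching $A'$ agrees with $A$ on $J$. Since $A$ has maximum optimistic value, cancelling the common terms gives

$$\sum_{m\notin J}\mu(m,A'(m))\le\sum_{m\notin J}U(m,A'(m))\le\sum_{m\notin J}U(m,A(m))\le\sum_{m\notin J}\big(\mu(m,A(m))+2\beta_mw_m\big).$$

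Adding the loss from $A^*$ to $A'$ and the loss from $A'$ to $A$, we obtain

$$r\le2\Delta|J|+2\sum_{m\notin J}\beta_mw_m. \tag{7}$$

**Step 2: Square.** Take $J=\{m:w_m>2\}$ and put $v_m=\min\{w_m,2\}$. Since $\Delta\le2c\le2\beta_m$, inequality (7) gives $r\le2\sum_m\beta_mv_m$.

Let $\tau=r/(2M)$, so that $0\le\tau\le\Delta/2\le\beta_m$. Lemma 1 with $\eta=\tau/\beta_m$ and $v=v_m$ gives

$$\frac{r^2}{4M}=\tau r-M\tau^2\le\sum_m\big(2\tau\beta_mv_m-\tau^2\big)\le2\sum_m\beta_m^2\log(1+w_m^2).$$

By the identity $\det(V+xx^\top)=(1+\|x\|^2_{V^{-1}})\det V$, this round increases $\phi_{A(m)}$ by exactly $\log(1+w_m^2)$. It leaves $\phi_k$ unchanged for unused robots. This proves (5).

**Step 3: Sum.** Let $N_k=n_{k,t+1}$, so that $\sum_kN_k=tM$. The increments of $\phi_k$ are nonnegative, and $\rho(n_{k,s})\le\rho(N_k)$ for $s\le t$. Applying in order Cauchy–Schwarz, (5), (4), and Jensen's inequality with Lemma 2, we get

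$$R_t^2\le t\sum_{s=1}^tr_s^2\le8tM\sum_{k=1}^K\rho(N_k)^2\phi_{k,t+1}\le8tM\sum_{k=1}^Kf(N_k)\le8tMK\,f(tM/K).$$

By (3), the right side is $B_t^2$. ∎

**Remark.** When $\lambda\ge L^2$, the case in which the original clipping step is harmless, neither the swaps nor the parameter $\tau$ is needed. Take $J=\emptyset$ in (7). Then (5) follows from Cauchy–Schwarz and the inequality $w^2\le2\log(1+w^2)$ for $0\le w\le1$.

### C.2 Proof of Corollary 1

Step 1 does not use the condition on $\lambda$. Apply (7) in round $s$ with $J_s=\{m:w_m>1\}$, and call its last term $r_s'$. By Cauchy–Schwarz and $w^2\le2\log(1+w^2)$ on $[0,1]$, inequality (5) holds with $r_s'$ in place of $r_s$. Step 3 then gives $\sum_{s\le t}r_s'\le B_t$.

Each member of $J_s$ increases $\sum_k\phi_k$ by more than $\log2$. By (4) and the concavity of $\ell$,

$$(\log2)\sum_{s\le t}|J_s|\le\sum_k\ell(N_k)\le K\,\ell(tM/K).$$

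The claim follows because $2/\log2<3$. ∎
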